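\documentclass[11pt]{article}
\usepackage{fullpage}

\newcommand{\ceiling}[1]{\lceil #1\rceil}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\take}{\textsf{take}}

\newtheorem{observation}{Observation}
\newtheorem{theorem}{Theorem}

\title{Stable parallel merging from one inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof that $p$ processing elements can stably
merge two sorted arrays of lengths $m\leq n$ in $O(n/p+\log n)$ time,
with constant extra space per processing element. Each processing
element only repeats the step of the sequential merge, first with
decreasing strides and then with stride one. A single counting
inequality, familiar from selection in two sorted arrays, shows both
that it arrives at the right place and that it writes the right
output. No binary search is used, and no subroutine is assumed.

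If concurrent reads are allowed, the processing elements neither
communicate nor synchronize. A separate, self-contained pipelining
argument gives the same time and space bounds on an EREW PRAM.
\end{abstract}

\section{Introduction}

Tr\"aff~\cite{Traff12} showed that sorted arrays of lengths $m\leq n$
can be merged stably in $O(n/p+\log n)$ time by $p$ processing
elements, each with constant extra space. Following Shiloach and
Vishkin~\cite{ShiloachVishkin81}, he locates evenly spaced elements of
each array in the other by binary search. The subproblems are then
identified by a non-crossing property of the ranks and five cases for
each array. The cases can be avoided by letting each sequential merge
run until it meets the next located element (cf.~\cite{Vishkin10}),
but two kinds of searches and a sequential merge remain.

The simplest proofs known to us divide the output array instead, an
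idea of Akl and Santoro~\cite{AklSantoro87} (see
also~\cite{DeoJainMedidi94}). They are the \emph{co-ranking} algorithm
of Siebert and Tr\"aff~\cite{SiebertTraff14,Siebert25} and \emph{Merge
Path}~\cite{Odeh12,Green14}. In its leanest form this argument has
three parts. First, the input prefixes that make up a given output
prefix are characterized by a comparison that is monotone along a
diagonal. Second, a binary search with a lower and an upper bound
finds the point where the comparison changes. Third, a stable
sequential merge is started from that point.

Here one inequality replaces all three parts. A processing element
moves two indices forward and never tries a position that it may have
to give up. It therefore needs no criterion for recognizing the right
pair of prefixes, no monotonicity lemma, and no search interval. The
correctness and stability of the sequential merge are the case of
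stride one of the same inequality.

Neither the bounds nor the inequality are new. The inequality
underlies the folklore method of selecting the $k$th smallest element
of two sorted arrays by repeatedly discarding about $k/2$ elements
from one of them. Successively finer samples are used for selection
from many sorted sequences by Frederickson and
Johnson~\cite{FredericksonJohnson82}, and for parallel multiway
merging by Varman et al.~\cite{Varman91}. The contribution of this note
is the reduction of the whole merging theorem to this inequality,
together with a short EREW implementation of the resulting algorithm.
The latter adapts the known idea of pipelining an ordered batch of
searches~\cite{AklMeijer90,Chen95,DeoJainMedidi94,HagerupRub89,PaulVishkinWagener83}.
No result of the cited papers is used in the proofs.

\section{The strided merge algorithm}

The input consists of non-decreasing arrays $A[1,\ldots,n]$ and
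$B[1,\ldots,m]$ with $0\leq m\leq n$ and $n\geq 2$. Keys may repeat.
An access beyond the end of an array yields a sentinel $\infty$, which
is larger than all input keys and is not stored. Comparing or copying
elements and arithmetic on indices take constant time.

Order all elements by key, breaking ties by putting $A$ before $B$,
and then by index. The \emph{position} of an element is one plus the
number of its predecessors in this order. To merge stably means to
write the element of position $t$ to $C[t]$ for $1\leq t\leq n+m$.

Each processing element has two private indices $i$ and $j$, initially
$0$. We say that it has \emph{taken} the $i+j$ elements
$A[1,\ldots,i]$ and $B[1,\ldots,j]$. The following operation, with
\emph{stride} $d\geq 1$, takes $d$ more:
\begin{center}
\begin{tabular}{lll}
$\take(d)$: & if $A[i+d]\leq B[j+d]$, & set $i\leftarrow i+d$ and return $A[i]$;\\
            & otherwise,              & set $j\leftarrow j+d$ and return $B[j]$.
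\end{tabular}
\end{center}

\begin{observation}
\label{obs:take}
If $\take(d)$ is called with indices $i$ and $j$, every element that
it takes has position less than $i+j+2d$.
\end{observation}

Indeed, the returned element is the earlier of $A[i+d]$ and $B[j+d]$
in the order. Its predecessors thus lie among the $i+j+2d-2$ elements
of $A[1,\ldots,i+d-1]$ and $B[1,\ldots,j+d-1]$, and they include the
other elements taken by the call.

Let $D$ be the least power of two with $D\geq n$, and let
$k_r=\floor{r(n+m)/p}+1$ for $0\leq r\leq p$. Processing element $r$,
$0\leq r<p$, sets $k=k_r$ and does the following:
\begin{enumerate}
\item
\label{step:skip}
For $d=D,D/2,\ldots,1$: while $i+j+2d\leq k$, call $\take(d)$.
\item
\label{step:write}
For $t=k,\ldots,k_{r+1}-1$: set $C[t]\leftarrow\take(1)$.
\end{enumerate}
The part of Step~\ref{step:skip} with stride $d$ is called \emph{round
$d$}. Figure~\ref{fig:run} gives an example.

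\begin{figure}
\begin{center}
\begin{tabular}{r|*{18}{c}}
 & 1&2&3&4&5&6&7&8&9&10&11&12&13&14&15&16&17&18\\
\hline
$A$ & 0&0&1&1&1&2&2&2&4&5&5&5&5&5&6&6&7&7\\
$B$ & 1&1&3&3&3&3&4&5&6&6&6&6&7&7&7& & &
\end{tabular}
\\[\bigskipamount]
{\small
\begin{tabular}{r|ccccc}
stride & 8 & 4 & 4 & 2 & 1\\
\hline
outcome & $A[8]\leq B[8]$ & $A[12]>B[4]$ & $A[12]\leq B[8]$ &
$A[14]>B[6]$ & $A[13]>B[7]$\\
new $(i,j)$ & $(8,0)$ & $(8,4)$ & $(12,4)$ & $(12,6)$ & $(12,7)$
\end{tabular}}
\end{center}
\caption{Processing element $r=3$ of $p=5$ on the example input
of~\cite{Traff12}. Here $k=20$, and the five calls of
Step~\ref{step:skip} take the first $19$ elements.
Step~\ref{step:write} then writes $A[13]$, $A[14]$, $B[8]$, $A[15]$,
$A[16]$, $B[9]$, $B[10]$ to $C[20,\ldots,26]$.}
\label{fig:run}
\end{figure}

By the observation, Step~\ref{step:skip} takes only elements of
position less than $k$. It ends with $i+j\geq k-1$, so it takes all of
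them. If exactly the first $t-1$ elements have been taken, then
$\take(1)$ returns a new element of position less than $t+1$, which
can only be the element of position $t$. By induction on $t$,
Step~\ref{step:write} writes the correct elements. Its ranges for
$0\leq r<p$ partition $C$, so the result is the stable merge.

Round $d$ starts with $i+j+4d>k$: this is the exit condition of round
$2d$, and for $d=D$ it follows from $k\leq 2n$. Each call adds $d$ to
$i+j$, so each of the $\ceiling{\log_2 n}+1$ rounds makes at most two
calls. Step~\ref{step:write} makes at most $\ceiling{(n+m)/p}$ calls.
This proves:

\begin{theorem}
\label{thm:merge}
For every $p\geq 1$, sorted arrays of lengths $m\leq n$ can be merged
stably in $O(n/p+\log n)$ time by $p$ processing elements that may
read the input concurrently. Besides the input and output arrays, each
processing element uses only a constant number of private variables.
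No synchronization is required.
\end{theorem}

This is the theorem of~\cite{Traff12}. Constant space is meant per
processing element there as well, since that algorithm stores two
arrays of $p+1$ ranks. That paper also derives an EREW implementation
by citing pipelined binary search. The rest of this section proves the
corresponding statement directly.

\begin{observation}
\label{obs:monotone}
For fixed $d$, the values of $i$ and $j$ at the end of round $d$ are
non-decreasing functions of $k$.
\end{observation}

For the proof, divide all indices and strides by $d$. Rounds
$D,\ldots,d$ then become Step~\ref{step:skip} on the sampled arrays
$A[d],A[2d],\ldots$ and $B[d],B[2d],\ldots$, with $\floor{k/d}$ in
place of $k$. The correctness argument for Step~\ref{step:skip} did
not depend on the array lengths or on the first stride. Hence these
rounds take exactly the samples whose position among the samples is
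less than $\floor{k/d}$, and this set grows with $k$.

We first arrange that different rounds read different cells. At the
start of round $d$, the indices $i$ and $j$ are multiples of $2d$. We
maintain that the processing element then holds copies of $A[i+2d]$
and $B[j+2d]$; for $d=D$ these are sentinels. It begins the round by
fetching
\begin{displaymath}
A[i+d],\qquad A[i+3d],\qquad B[j+d],\qquad B[j+3d].
\end{displaymath}
The round makes at most two calls, so these six elements include all
that it compares. They also include $A[i'+d]$ and $B[j'+d]$ for the
indices $i',j'$ at the end of the round, and these two are kept. The
fetches have two properties:
\begin{enumerate}
\item[(a)]
The indices fetched in round $d$ are odd multiples of $d$, so no cell
is fetched in two different rounds.
\item[(b)]
For each of the four fetches of a round, the index is non-decreasing
in $r$. This is trivial for the first round, and follows from
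Observation~\ref{obs:monotone} for the others.
\end{enumerate}

Next we pipeline the rounds. Replace $p$ by the largest number of the
form $2^H-1$ not exceeding $\min(p,n)$; the bound $O(n/p+\log n)$ is
unaffected. Let the processing elements be the nodes of a complete
binary tree, numbered in inorder, and send the problem parameters down
this tree in $O(\log n)$ steps. The \emph{guide} of a node is its
nearest ancestor with a smaller number, if there is one.

Time is divided into slots of constant length, and a node of depth $h$
performs its $q$th round in slot $h+q$. Its \emph{record} for the
round consists of the four fetched indices and elements. At the end of
the slot it passes its own record to its right child, and its guide's
record, if any, to its left child. Each child has a constant-size
mailbox for this purpose, which it reads at the start of the next
slot. Thus a node has its guide's record for a round when it starts
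that round. The four fetches take place in four separate steps of the
slot. In each, a node copies the element from the record if its guide
used the same index for that fetch, and otherwise accesses the array.

Suppose that nodes $u<v$ read the same array cell in the same step. By
(a) they are in the same round, and therefore at the same depth. Their
lowest common ancestor lies strictly between them, so $v$ has a guide
$g$ with $u<g<v$. By (b), $g$ used the same index as $u$ and $v$. But
then $v$ copies the element instead of reading it, a contradiction.

After $O(\log n)$ slots all nodes have finished Step~\ref{step:skip},
and each holds its $A[i+1]$ and $B[j+1]$. They now start
Step~\ref{step:write}. To keep these two copies current, a node reads
an array cell only when it has just output the preceding element of
that array. Every input element is output exactly once, so no cell is
read twice in Step~\ref{step:write}. The writes go to distinct cells.
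We have shown:

\begin{theorem}
\label{thm:erew}
For every $p\geq 1$, sorted arrays of lengths $m\leq n$ can be merged
stably in $O(n/p+\log n)$ time on an EREW PRAM with $p$ processing
elements, using constant space per processing element besides the
input and output arrays.
\end{theorem}

\section{Consequences and remarks}

In the algorithm of Theorem~\ref{thm:merge} the output blocks differ
in size by at most one, as they do with co-ranking. With concurrent
reads and $m\geq 2$, the sharper bound $O(n/p+\log m)$
of~\cite{SiebertTraff14} also follows. Start with $i=\max(0,k-1-m)$
and $j=0$, and let $D$ be the least power of two with $D\geq m$. The
elements taken initially, if any, have position at most $i+m<k$, and
$k-i\leq m+1<4D$. The proof uses nothing else about the initial state.

The simpler argument has a small cost. Step~\ref{step:skip} may make
two comparisons for each halving, where a binary search along a
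diagonal needs only one. This affects only the constant of the
logarithmic term, since Step~\ref{step:write} makes one comparison per
output element.

The usual application to sorting~\cite{ShiloachVishkin81,Traff12}
carries over. Let $p\leq n$ be a power of two, and let each processing
element sort one of $p$ consecutive, nearly equal blocks stably. For
$\ell=1,\ldots,\log_2 p$, groups of $2^\ell$ processing elements then
merge adjacent runs of length $O(2^\ell n/p)$, with the left run in
the role of $A$. (The algorithm does not need $A$ to be the longer
array, as long as $D$ is at least both lengths.) Each level costs
$O(n/p+\log n)$ time, so $n$ elements are sorted stably in
$O((n\log n)/p+\log p\log n)$ time.

\end{document}
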